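\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{P}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{cond}[thm]{Condition}
\numberwithin{equation}{section}

\begin{document}

\title[Limits of joint partial sum and maxima processes]
{On the possible limits of joint partial sum and maxima processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all limits of the joint partial sum and partial maxima process of a strictly stationary sequence in the weak $M_1$, the standard $M_1$ and the $J_1$ topology, when the two components have a common scaling that tends to infinity and the limiting maximum is not almost surely zero. Neither mixing nor regular variation is assumed. The limits come from self-similar processes with marked jumps, and each topology corresponds to one rule for the marks. Weak $M_1$ convergence improves to standard $M_1$ convergence if and only if every new value of the limiting maximum equals the simultaneous jump of the limiting sum. Under the assumptions of Krizmani\'c's joint functional limit theorem we also find all $c$ for which the sum minus $c$ times the maximum converges in $M_1$. They form the real line, a closed half-line containing $(-\infty,1]$, or $(-\infty,1]$ together with one isolated point. Examples show that every such set occurs.
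\end{abstract}

\maketitle

\section{Introduction}

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence of real random variables, and let $a_n>0$ and $b_n\in\R$ be constants with $a_n\to\infty$. We study the process $L_n=(V_n,W_n)$ given by
\begin{equation}\label{e:Ln}
V_n(t)=\sum_{i=1}^{\floor{nt}}\Big(\frac{X_i}{a_n}-b_n\Big),\qquad
W_n(t)=\bigvee_{i=1}^{\floor{nt}}\frac{X_i^+}{a_n},\qquad t\in[0,1].
\end{equation}
An empty maximum is $0$. Taking positive parts changes the maximum by at most $|X_1|/a_n$, so it has no effect on limit theorems.

For i.i.d.\ regularly varying variables with index $\alpha\in(0,2)$, functional convergence of $L_n$ goes back to Chow and Teugels~\cite{ChTe}; see also Resnick~\cite{Re86}. Building on \cite{BKS} and \cite{BaTa}, Krizmani\'c~\cite{Kr} treated weakly dependent sequences whose extremes form clusters of constant sign. He obtained convergence in the weak $M_1$ topology to a stable L\'evy process paired with an extremal process. For one moving maximum he also showed that $V_n-2W_n$ does not converge in $M_1$, so that the standard $M_1$ topology cannot always be used. Related work deals with moving averages in the weak $M_2$ topology \cite{Kr17,Kr22}, with joint limits at a fixed time \cite{HeSc,MMW}, and with a long-range dependent model in which sums and maxima have different scalings \cite{BaTang}. Basrak et al.~\cite{BPS} handle clusters of mixed sign by enlarging the path space. For arbitrary stationary sequences, the limits of sums alone were described by Lamperti~\cite{La}, and those of maxima alone by O'Brien et al.~\cite{OTV}. We know of no such description for the pair, and of no criterion for its standard $M_1$ convergence.

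In this paper we find how far the class of limits and the topology in \cite{Kr} can be improved. Take a c\`adl\`ag process $V$ and attach to its jumps marks $m(t)$, so that the marked process has stationary increments and is self-similar up to a drift. Put $W(t)=\sup_{0<s\le t}m(s)$. The mark stands for the largest observation that takes part in the jump. Our main result, Theorem~\ref{t:main}, says that the limits of (\ref{e:Ln}) with $\PP(W(1)>0)>0$ are exactly the processes $(V,W)$ obtained under the following rules:
\[
\begin{array}{ll}
\text{weak $M_1$ topology:} & 0\le m(t)\le(\Delta V(t))^+,\\[0.2em]
\text{standard $M_1$ topology:}\quad & m(t)\in\{0,(\Delta V(t))^+\},\\[0.2em]
\text{$J_1$ topology:} & m(t)=(\Delta V(t))^+.
\end{array}
\]
Moreover, whether a given weak $M_1$ limit theorem for $L_n$ holds in the standard $M_1$ topology depends only on the law of its limit (Theorem~\ref{t:upgrade}). Under the assumptions of \cite{Kr}, it does so exactly when positive extremes do not cluster. If they do cluster, then the limit found in \cite{Kr} is not the standard $M_1$ limit of (\ref{e:Ln}) for \emph{any} stationary sequence and any constants $a_n\to\infty$ and $b_n$.

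The convergence of single linear combinations $V_n-cW_n$ measures the gap between the two $M_1$ topologies. Weak $M_1$ convergence of $L_n$ always gives $M_1$ convergence for $c\le1$, which includes the trimmed sum $V_n-W_n$. Under the assumptions of \cite{Kr} we decide each $c>1$ in terms of the tail process (Theorem~\ref{t:lin}). The set of admissible $c$ need not be connected: for a suitable moving maximum it is $(-\infty,1]\cup\{2\}$.

Section~\ref{s:prel} fixes notation and collects the known results that we use. Section~\ref{s:main} contains the characterization of the limits, and Section~\ref{s:lin} treats linear combinations. The examples are in Section~\ref{s:ex}.

\section{Preliminaries}\label{s:prel}

Throughout, $x_i=X_i/a_n$; the dependence on $n$ is suppressed.

\subsection{Skorohod topologies}

For $y\in D([0,1],\R^d)$ let $\Delta y(t)=y(t)-y(t-)$, with $y(0-)=y(0)$. The line segment between $a$ and $b$ is denoted by $[a,b]$, and $\|\cdot\|$ stands for the max-norm or the uniform norm. A parametric representation of $y$ is a continuous map that traverses the completed graph $\{(t,z):z\in[y(t-),y(t)]\}$ in its natural order. The distance $d_{M_1}$ between two functions is the infimum of the uniform distances between their parametric representations. It induces the standard $M_1$ topology, denoted by $SM_1$, or by $M_1$ if $d=1$. The weak $M_1$ topology $WM_1$ is the product of the $M_1$ topologies of the coordinates. The $J_1$ topology is stronger than $SM_1$, which is stronger than $WM_1$, and all three are Polish. See Whitt~\cite{Wh}, Chapter 12.

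Suppose $y_n\to y$ at $0$, at $1$ and at all continuity points of $y$. By Theorem 12.5.1 in \cite{Wh}, $y_n\to y$ in $SM_1$ if and only if
\begin{equation}\label{e:crit}
\mathrm{dist}\big(y_n(s_n),[y_n(r_n),y_n(t_n)]\big)\to0
\end{equation}
whenever $r_n\le s_n\le t_n$ have a common limit. Let $\omega_\delta(y)$ be the supremum of $\mathrm{dist}(y(s),[y(r),y(t)])$ over $r\le s\le t\le r+\delta$. If the finite-dimensional distributions of real processes $G_n$ converge to those of a c\`adl\`ag process without fixed discontinuities, then by Skorohod~\cite{Sk} the sequence $(G_n)$ converges in distribution in $M_1$ if and only if
\begin{equation}\label{e:crit2}
\lim_{\delta\to0}\limsup_{n\to\infty}\PP(\omega_\delta(G_n)>\epsilon)=0\qquad\text{for all }\epsilon>0.
\end{equation}
Note that $\omega_\delta(y)>\epsilon$ if a real step function $y$ has a jump above $\epsilon$ and a jump below $-\epsilon$ at a distance less than $\delta$.

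\begin{lem}\label{l:incr}
Let $y_n\to y$ in $SM_1$, and let $s_n\le t_n$ both tend to $t$. Then all limit points of $y_n(t_n)$ lie in $[y(t-),y(t)]$, and all limit points of $y_n(t_n)-y_n(s_n)$ lie in $[0,\Delta y(t)]$.
\end{lem}

\begin{proof}
There are parametric representations of $y_n$ that converge uniformly to one of $y$ (\cite{Wh}, Theorem 12.5.1). They pass through $(s_n,y_n(s_n))$ and $(t_n,y_n(t_n))$ at parameter values $\sigma_n\le\tau_n$. Along a subsequence on which $\sigma_n$ and $\tau_n$ converge, these two points converge to points of $\{t\}\times[y(t-),y(t)]$, and their order is preserved.
\end{proof}

\begin{lem}\label{l:mono}
Let $f,g\in D([0,1],\R)$ be step functions, and let $0=t_0<\dots<t_K=1$ have mesh at most $\delta$. Suppose that $|f(t_i)-g(t_i)|\le\epsilon$ for all $i$, and that on every $[t_{i-1},t_i]$ each of $f$ and $g$ is within $\epsilon$ of a monotone step function. Then $d_{M_1}(f,g)\le\delta+14\epsilon$.
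\end{lem}

\begin{proof}
Put $A=g(t_{i-1})$ and $B=g(t_i)$. The end values of either monotone approximation on $[t_{i-1},t_i]$ are within $2\epsilon$ of $A$ and $B$. If it runs in the direction from $A$ to $B$, project it onto $[A,B]$ and reset its first and last values to $A$ and $B$. Otherwise $|A-B|\le4\epsilon$, and we replace it by any monotone step function from $A$ to $B$. This moves $f$ and $g$ by at most $7\epsilon$ each. The new functions agree at the points $t_i$ and are monotone in between. They therefore have parametric representations with equal spatial components and with time components at most $\delta$ apart.
\end{proof}

\subsection{Marked self-similar processes}

Let $(V(t))_{t\in\R}$ be a c\`adl\`ag process with $V(0)=0$, and let $m$ be a random function such that
\begin{equation}\label{e:marks}
0\le m(t)\le(\Delta V(t))^+\qquad\text{for all }t\in\R.
\end{equation}
For $s<t$ put $V(s,t]=V(t)-V(s)$ and $M(s,t]=\sup_{s<u\le t}m(u)$, and assume that the $M(s,t]$ are random variables. By (\ref{e:marks}), a bounded interval contains only finitely many marks above any positive level. So $M(s,t]$ is right-continuous in $(s,t)$, and it is continuous at $(s,t)$ if $V$ is continuous at $s$ and $t$.

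\begin{defn}\label{d:mss}
The pair $(V,m)$ is a \emph{marked self-similar process} if there are $H>0$ and a function $\beta\colon(0,\infty)\to\R$ such that, for all $r\in\R$ and $\rho>0$,
\begin{align}
\big(V(s+r,t+r],\,M(s+r,t+r]\big)_{s<t}&\eqd\big(V(s,t],\,M(s,t]\big)_{s<t},\label{e:S1}\\
\big(V(\rho s,\rho t],\,M(\rho s,\rho t]\big)_{s<t}&\eqd\big(\rho^HV(s,t]+(t-s)\beta(\rho),\,\rho^HM(s,t]\big)_{s<t}.\label{e:S2}
\end{align}
It \emph{generates} a process $L$ if $L\eqd(V(t),M(0,t])_{t\in[0,1]}$.
\end{defn}

By (\ref{e:S1}), $V$ has no fixed discontinuities. In the terminology of \cite{OTV}, $M$ is a stationary self-similar random sup measure with sup derivative $m$. The drift $\beta$ accounts for the centering in (\ref{e:Ln}).

\subsection{Regular variation and point processes}

This subsection is not used in Section~\ref{s:main}. A jointly regularly varying sequence with index $\alpha$ has a tail process $Y=(Y_k)_{k\in\mathbb Z}$. It is the finite-dimensional limit of $(X_k/x)_k$ given $|X_0|>x$, as $x\to\infty$. The variable $|Y_0|$ is Pareto distributed and independent of $Y/|Y_0|$; see \cite{BaSe}. Put $\theta=\PP(\sup_{k<0}|Y_k|\le1)$, and let $Z$ have the law of $Y$ given $\sup_{k<0}|Y_k|\le1$.

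\begin{cond}\label{c:K}
The sequence $(X_i)$ is jointly regularly varying with index $\alpha\in(0,2)$, $n\PP(|X_1|>a_n)\to1$ and $\theta>0$. Almost surely $Y_k\to0$ as $|k|\to\infty$, and all nonzero terms of $Y$ have the same sign. Furthermore:
\begin{itemize}
\item[(a)] $N_n=\sum_{i=1}^n\delta_{(i/n,x_i)}\dto N=\sum_{i,j}\delta_{(T_i,P_i\eta_{ij})}$ on $[0,1]\times([-\infty,\infty]\setminus\{0\})$. Here $(T_i,P_i)$ are the points of a Poisson process with intensity $dt\,\theta\alpha x^{-\alpha-1}dx$, $x>0$, and the $(\eta_{ij})_j$ are i.i.d.\ copies of $Z/\sup_j|Z_j|$, independent of these points.
\item[(b)] $L_n\dto(V,W)$ in $WM_1$, where $\Delta V(T_i)=P_i\sum_j\eta_{ij}$ and $W(t)=\sup_{T_i\le t}\sup_jP_i\eta_{ij}^+$.
\item[(c)] For $u\in(0,1)$ there are constants $b_n^{(u)}=O(1/n)$ such that the processes $V_n^{(u)}(t)=\sum_{i=1}^{\floor{nt}}(x_i1_{\{|x_i|>u\}}-b_n^{(u)})$ satisfy
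\[
\lim_{u\to0}\limsup_{n\to\infty}\PP(\|V_n-V_n^{(u)}\|>\epsilon)=0\qquad\text{for all }\epsilon>0.
\]
\end{itemize}
\end{cond}

Condition~\ref{c:K} holds under the assumptions of Theorem 3.5 in \cite{Kr}, whose mixing and anticlustering conditions we understand with a common block length, as in \cite{BaTa}. The facts $Y_k\to0$ and $\theta>0$ are Proposition 4.2 in \cite{BaSe}, and (a) is Theorem 3.1 in \cite{BaTa}. Part (b) is Theorem 3.5 with Remark 3.6 in \cite{Kr}, and (c) is shown in the proof of that theorem.

\section{Functional limits of $L_n$}\label{s:main}

In this section $(X_i)$ is an arbitrary strictly stationary sequence. We first show what can be gained from weak $M_1$ convergence. We then extract a marked process from any limit, and construct a stationary sequence from any marked process.

\subsection{Consequences of weak $M_1$ convergence}

\begin{lem}\label{l:basic}
If $L_n\dto L$ in $WM_1$, then $L(0)=0$, $b_n\to0$, and $L$ has no fixed discontinuities.
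\end{lem}

\begin{proof}
Since $L_n(0)=0$, we have $L(0)=0$. By Lemma~\ref{l:incr} and the Skorohod representation theorem, $X_1/a_n-b_n=V_n(1/n)\pto0$. Hence $b_n\to0$.

Let $T$ consist of $1$ and all times at which $L$ is a.s.\ continuous. Its complement in $[0,1]$ is countable. The increment of $W_n$ over an interval is at most the largest $x_i^+$ in that interval. So for $0<s<t$ with $s,t,t-s\in T$, stationarity and Lemma~\ref{l:incr} give
\[
\PP(\|L(t)-L(s)\|>\epsilon)\le\PP(\|L(t-s)\|\ge\epsilon).
\]
Given $u\in(0,1]$, take such $s<u\le t$ with $t-s\to0$. Since $L(0+)=0$, we get $\Delta L(u)=0$ a.s.
\end{proof}

The following property of a limit $L=(V,W)$ will be decisive:
\begin{equation}\label{e:R}
\text{almost surely,}\quad\Delta V(t)=W(t)\quad\text{for every $t$ with }\Delta W(t)>0.
\end{equation}

\begin{lem}\label{l:gain}
Suppose $L_n\dto L=(V,W)$ in $WM_1$.
\begin{itemize}
\item[(i)] For every $c\le1$, $V_n-cW_n\dto V-cW$ in $M_1$.
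\item[(ii)] If (\ref{e:R}) holds, then $L_n\dto L$ in $SM_1$.
\end{itemize}
\end{lem}

\begin{proof}
We may assume that $L_n\to L$ a.s.\ in $WM_1$. We check (\ref{e:crit}) for times with a common limit $t$. If $W$ is continuous at $t$, the three values of $W_n$ have the same limit, and (\ref{e:crit}) for $V_n$ implies (\ref{e:crit}) for both $V_n-cW_n$ and $L_n$.

Let $\Delta W(t)>0$, so that $0<t<1$ by Lemma~\ref{l:basic}. Let $v_n\downarrow t$ so slowly that $W_n(v_n)\to W(t)$, and let $i_n$ be an index at which $W_n(v_n)$ is attained. Then $x_{i_n}\to W(t)>0$. Also $i_n/n\to t$, because $\limsup W_n(u)\le W(t-)$ for $u<t$. By Lemma~\ref{l:incr}, $\Delta V(t)>0$, and
\begin{equation}\label{e:up}
V_n(t_n)-V_n(s_n)\ge-o(1)\qquad\text{whenever $s_n\le t_n$ tend to $t$.}
\end{equation}

(i) If $W_n(t_n)>W_n(s_n)$, then $W_n(t_n)=x_i$ for some $i\in(ns_n,nt_n]$. Applying (\ref{e:up}) on both sides of $i$, we get
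\[
V_n(t_n)-V_n(s_n)\ge W_n(t_n)-W_n(s_n)-o(1).
\]
If $W_n(t_n)=W_n(s_n)$, this inequality is (\ref{e:up}) itself. Thus for $c\le1$ all increments of $V_n-cW_n$ near $t$ are at least $-o(1)$, which gives (\ref{e:crit}).

(ii) Now $x_{i_n}\to\Delta V(t)$. By Lemma~\ref{l:incr} and (\ref{e:up}), for $u_n\to t$ we have $V_n(u_n)\to V(t-)$ if $u_n<i_n/n$, and $V_n(u_n)\to V(t)$ if $u_n\ge i_n/n$. Hence $x_{j_n}\to0$ whenever $j_n\ne i_n$ and $j_n/n\to t$. Consequently $W_n(u_n)$ tends to $W(t-)$ in the first case and to $W(t)$ in the second. So in (\ref{e:crit}) the point $L_n(s_n)$ is within $o(1)$ of $L_n(r_n)$ or of $L_n(t_n)$.
\end{proof}

\subsection{The marked process behind a limit}

The running maximum reveals only those marks that are records. To find the others we restart $L_n$ at every rational time. The restarted processes are only known to converge jointly along subsequences, and to make the joint limit self-similar we use a random sample size. This is the classical Krylov--Bogolyubov averaging. The first step of the proof is the argument of Lamperti~\cite{La}.

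\begin{prop}\label{p:nec}
Suppose $L_n\dto L=(V,W)$ in $WM_1$ and $\PP(W(1)>0)>0$. Then $L$ is generated by a marked self-similar process $(V,m)$. If the convergence holds in $SM_1$, we can take $m(t)\in\{0,(\Delta V(t))^+\}$ for all $t$. If it holds in $J_1$, we can take $m(t)=(\Delta V(t))^+$ for all $t$.
\end{prop}

\begin{proof}
\emph{Step 1: the constants.} For $s<t$ put
\[
V_n(s,t]=\sum_{ns<i\le nt}(x_i-b_n),\qquad M_n(s,t]=\bigvee_{ns<i\le nt}x_i^+.
\]
For $k\in\mathbb N$ let $A_n(k)=a_{kn}/a_n$ and $\beta_n(k)=kn(A_n(k)b_{kn}-b_n)$. If $ns$ and $nt$ are integers, then
\begin{equation}\label{e:scale}
\begin{split}
V_n(ks,kt]&=A_n(k)V_{kn}(s,t]+(t-s)\beta_n(k),\\
M_n(ks,kt]&=A_n(k)M_{kn}(s,t].
\end{split}
\end{equation}
In the same way, $L_n(1)=A_n(k)L_{kn}(1/k)+(\beta_n(k)/k,0)$. Here $L_n(1)\dto L(1)$ and $L_{kn}(1/k)\dto L(1/k)$. By stationarity $\PP(W(1)>x)\le k\PP(W(1/k)\ge x)$, so $W(1/k)$ is not a.s.\ zero. The second coordinate therefore shows that $A_n(k)$ converges to the unique $A(k)\in(0,\infty)$ with $A(k)W(1/k)\eqd W(1)$. The first coordinate then shows that $\beta_n(k)$ has a finite limit $\beta(k)$. We have $A(jk)=A(j)A(k)$, and $A$ is nondecreasing and unbounded because $W(1/k)\downarrow0$. Comparing powers of $k$ with powers of $2$ gives $A(k)=k^H$ for some $H>0$.

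\emph{Step 2: restarting.} For $q\ge2$ let $n_q=\prod_{j=2}^qj^{\kappa_j}$, where the $\kappa_j$ are uniform on $\{1,\dots,q\}$ and independent of each other and of $(X_i)$. Then $q!$ divides $n_q$. For $2\le k\le q$, the laws of $n_q$ and $kn_q$ are within $1/q$ in total variation.

For $s\in\mathbb Q$ let $L_n^s$ be the process (\ref{e:Ln}) built from $(X_{\floor{ns}+i})_i$. For each $s$ we have $L^s_{n_q}\dto L$ as $q\to\infty$, in whichever of the three topologies is assumed. Hence the elements $(1/n_q,(L_{n_q}^s)_{s\in\mathbb Q})$ are tight in a countable product of Polish spaces. Passing to a subsequence and to a Skorohod representation, we may assume that a.s.
\[
L_n^s\to L^s=(V^s,W^s)\qquad\text{for all }s\in\mathbb Q.
\]
Here and in the rest of the proof $n$ stands for $n_q$. Note that $ns$ is eventually an integer, and that the $x_i$ can be read off from the jumps of the processes $L_n^s$.

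Each $L^s$ has the law of $L$, so it is a.s.\ continuous at all rational times. Hence $V_n(s,t]$ and $M_n(s,t]$ converge for all rational $s<t$. The limits of the former are additive in the interval. So the $V^s$ fit together to a c\`adl\`ag process $V$ on $\R$, continuous at the rationals, with $V(0)=0$ and $V^s(u)=V(s+u)-V(s)$. Denote the limit of $M_n(s,t]$ by $M'(s,t]$, and define
\[
m(t)=\inf\{M'(s,r]:\ s<t<r,\ s,r\in\mathbb Q\},\qquad t\in\R.
\]
If $m(t)>0$, then by letting $(s,r]$ shrink slowly to $t$ we find indices $i_n$ with
\begin{equation}\label{e:in}
i_n/n\to t,\qquad x_{i_n}\to m(t).
\end{equation}
Since $b_n\to0$, Lemma~\ref{l:incr} gives $m(t)\le\Delta V(t)$. Thus (\ref{e:marks}) holds, and $m$ vanishes on $\mathbb Q$.

For rational $s<r$, clearly $M(s,r]\le M'(s,r]$. Conversely, the times at which $M_n(s,r]$ is attained accumulate at some $t\in[s,r]$, and $m(t)\ge M'(s,r]$. So $M'=M$ on rational intervals. By right-continuity, $W^s(u)=M(s,s+u]$ for all $u\in[0,1]$. In particular $L^0(t)=(V(t),M(0,t])$.

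\emph{Step 3: invariance.} Stationarity of $(X_i)$ gives (\ref{e:S1}) for rational $r,s,t$, and right-continuity extends it to real values. In particular $V$ has no fixed discontinuities. In (\ref{e:scale}), the joint law of the variables $V_{kn}(s,t]$ and $M_{kn}(s,t]$ is within $1/q$ of that of the variables $V_n(s,t]$ and $M_n(s,t]$. With Step 1, this gives (\ref{e:S2}) for $\rho\in\mathbb N$ and rational $s,t$. Inversion and composition extend it to rational $\rho$, and continuity extends it to real $\rho,s,t$. In the last step, the drifts $\beta(\rho_j)$ converge for rational $\rho_j\to\rho$ because $V(\rho_j)\eqd\rho_j^HV(1)+\beta(\rho_j)$. This proves the first assertion.

\emph{Step 4: the $SM_1$ topology.} By (\ref{e:S1}) and (\ref{e:S2}), $\PP(M(s,r]=0)$ does not depend on $s<r$. Nested events of equal probability coincide a.s. So almost surely, for all rational $s<r<r'$,
\begin{equation}\label{e:dense}
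M(s,r']>0\quad\text{implies}\quad M(s,r]>0.
\end{equation}
Fix a sample point with this property and a time $t$ with $m(t)>0$. For rational $s\in(t-1,t)$ put $w_s=\sup_{s<u<t}m(u)$. Then $w_s>0$ by (\ref{e:dense}), and $w_s\to0$ as $s\uparrow t$ by (\ref{e:marks}). Thus $w_s$ takes infinitely many values in every left neighborhood of $t$.

Take $i_n$ as in (\ref{e:in}). Along a subsequence, $\max_{ns<i<i_n}x_i^+$ converges to some $z_s$ for every rational $s\in(t-1,t)$. For $s<r<t$ we have $z_s=M(s,r]\vee z_r$. Letting $r\uparrow t$ gives
\[
z_s=w_s\vee z,\qquad\text{where } z=\lim_{r\uparrow t}z_r.
\]
The jump of $L_n^s$ caused by $x_{i_n}$ therefore converges to $(m(t),(m(t)-w_s\vee z)^+)$. When $w_s<m(t)$, the jump of $L^s$ at $t-s$ is $(\Delta V(t),m(t)-w_s)$. By Lemma~\ref{l:incr}, applied in $\R^2$, these two vectors are parallel:
\begin{equation}\label{e:par}
\Delta V(t)\,\big(m(t)-(w_s\vee z)\big)^+=m(t)\,\big(m(t)-w_s\big).
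\end{equation}
If $z>0$, the left side is constant for $s$ close to $t$, while the right side is not. Hence $z=0$, and (\ref{e:par}) gives $\Delta V(t)=m(t)$.

\emph{Step 5: the $J_1$ topology.} Under $J_1$ convergence every jump of the limit is a limit of single jumps. So if $\Delta V(t)>0$, there are $i_n$ with $i_n/n\to t$ and $x_{i_n}\to\Delta V(t)$. This gives $m(t)\ge\Delta V(t)$.
\end{proof}

\subsection{Construction of a stationary sequence}

As in \cite{La}, we start from the unit increments of $V$. They have the right sums, but their maxima may be too large. We therefore cut each increment down to its mark, and pay out the excess in many small installments.

\begin{prop}\label{p:con}
Let $L$ be generated by a marked self-similar process $(V,m)$, and put $a_n=n^H$ and $b_n=\beta(n)/n^{1+H}$. Then there is a strictly stationary sequence for which $L_n\dto L$ in $WM_1$. If $m=(\Delta V)^+$, there is one for which $L_n\dto L$ in $J_1$.
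\end{prop}

\begin{proof}
Put $\xi_k=V(k-1,k]$, $\mu_k=M(k-1,k]$ and $I_{nk}=((k-1)/n,k/n]$. The sequence $(\xi_k,\mu_k)_{k\in\mathbb Z}$ is stationary, and by (\ref{e:S2})
\begin{equation}\label{e:disc}
(\xi_k/a_n-b_n,\ \mu_k/a_n)_{1\le k\le n}\eqd(V(I_{nk}),M(I_{nk}))_{1\le k\le n}.
\end{equation}
Taking $k=1$ shows that $b_n\to0$. Define
\[
\widetilde V_n(t)=\sum_{k=1}^{\floor{nt}}\Big(\frac{\xi_k}{a_n}-b_n\Big),\qquad
\widetilde W_n(t)=\bigvee_{k=1}^{\floor{nt}}\frac{\mu_k}{a_n}.
\]
By (\ref{e:disc}), $(\widetilde V_n,\widetilde W_n)$ has the law of $L(\floor{n\,\cdot}/n)$. Such discretizations of a c\`adl\`ag path converge to it in $J_1$ (\cite{Bi}, Section 12). Hence $(\widetilde V_n,\widetilde W_n)\dto L$ in $J_1$.

For a c\`adl\`ag path, $\max_{k\le n}|V(I_{nk})^+-\sup_{t\in I_{nk}}(\Delta V(t))^+|\to0$. If $m=(\Delta V)^+$, this gives $\max_{k\le n}|\mu_k-\xi_k^+|/a_n\pto0$, and $X_k=\xi_k$ proves the last assertion. In general, (\ref{e:marks}) gives
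\begin{equation}\label{e:mu}
a_n^{-1}\max_{1\le k\le n}(\mu_k-\xi_k^+)^+\pto0.
\end{equation}

A c\`adl\`ag path cannot have large increments over two disjoint intervals that shrink to the same point. So for each fixed $h$,
\[
D_n(h):=a_n^{-1}\max\{|\xi_i|\wedge|\xi_j|:\ 1\le i<j\le n,\ j-i\le h\}\pto0.
\]
Choose positive integers $h_n\to\infty$ so slowly that $h_n/n\to0$ and $h_n(D_n+|b_n|)\pto0$, where $D_n=D_n(h_n)$. Let $e_k=(\xi_k-\mu_k)^+$. Choose a nondecreasing function $\ell\colon[0,\infty)\to\mathbb N$ that tends to infinity so slowly that $\E\,\ell(e_0)<\infty$ and $\ell(na_n)\le h_n$ for all $n$. With $\ell_j=\ell(e_j)$, define
\begin{equation}\label{e:X}
X_k=(\xi_k\wedge\mu_k)+\sum_{j\le k}\frac{e_j}{\ell_j}\,1_{\{k-j<\ell_j\}},\qquad k\in\mathbb Z.
\end{equation}
By the Borel--Cantelli lemma the sum has finitely many nonzero terms, and $(X_k)$ is stationary. Each $\xi_j$ has been split into pieces of its own sign: the piece $\xi_j\wedge\mu_j$, and $\ell_j$ equal installments. The amount still unpaid after time $k$ is
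\[
Q_k=\sum_{j\le k}e_j\Big(1-\frac{k-j+1}{\ell_j}\Big)^+.
\]
The sequence $(Q_k)$ is finite and stationary, and $X_k=\xi_k+Q_{k-1}-Q_k$.

The variables $\max_{1\le j\le n}|\xi_j|/a_n$ are tight, $e_j\le|\xi_j|$, and $e_j/\ell_j\le\sqrt{a_n}+e_j/\ell(\sqrt{a_n})$. Therefore
\[
\epsilon_n:=2h_n(D_n+|b_n|)+\frac{Q_0+Q_n}{a_n}+\max_{1\le j\le n}\frac{e_j}{a_n\ell_j}\pto0.
\]
With probability tending to one, $e_j\le na_n$, and hence $\ell_j\le h_n$, for all $1\le j\le n$. We work on this event. Call $j\in\{1,\dots,n\}$ \emph{large} if $|\xi_j|>a_nD_n$. Two large indices are more than $h_n$ apart.

Consider the installments received at a time $k\in\{1,\dots,n\}$. Those from indices $j\le0$ total at most $Q_0$. Those from positive indices that are not large total at most $h_na_nD_n$. At most one comes from a large index. Hence $0\le X_k-(\xi_k\wedge\mu_k)\le a_n\epsilon_n$. Since $(\xi_k\wedge\mu_k)^+=\mu_k-(\mu_k-\xi_k^+)^+$, relation (\ref{e:mu}) gives $\|W_n-\widetilde W_n\|\pto0$.

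To compare the sums, partition $\{1,\dots,n\}$ into the blocks $\{j,\dots,(j+h_n-1)\wedge n\}$ with $j$ large, and singletons. Let $k$ be the last index of a block. If $k<n$, all large $j\le k$ have been paid out by time $k$, so $Q_k\le Q_0+h_na_nD_n$. In this case, and also for $k=n$,
\[
|V_n(k/n)-\widetilde V_n(k/n)|=|Q_0-Q_k|/a_n\le\epsilon_n.
\]
On the block of a large index $j$, the contribution of $\xi_j$ to either process is monotone. All other contributions, including the centering, have total variation at most $2h_nD_n+Q_0/a_n+h_n|b_n|\le\epsilon_n$. On a singleton block both processes are monotone. Lemma~\ref{l:mono} now gives
\[
d_{M_1}(V_n,\widetilde V_n)\le h_n/n+14\epsilon_n\pto0.
\]
Hence $L_n\dto L$ in $WM_1$.
\end{proof}

\subsection{Main theorems}

Call a process \emph{attainable} in a topology if it is the limit in distribution of (\ref{e:Ln}) in that topology, for some strictly stationary sequence and some constants $a_n\to\infty$ and $b_n$.

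\begin{thm}\label{t:main}
Let $L=(V,W)$ be a random element of $D([0,1],\R^2)$ with $\PP(W(1)>0)>0$.
\begin{itemize}
\item[(i)] $L$ is attainable in $WM_1$ if and only if it is generated by a marked self-similar process.
\item[(ii)] $L$ is attainable in $SM_1$ if and only if it is generated by a marked self-similar process with $m(t)\in\{0,(\Delta V(t))^+\}$ for all $t$.
\item[(iii)] $L$ is attainable in $J_1$ if and only if it is generated by a marked self-similar process with $m(t)=(\Delta V(t))^+$ for all $t$.
\end{itemize}
\end{thm}

\begin{proof}
Necessity is Proposition~\ref{p:nec}, and sufficiency in (i) and (iii) is Proposition~\ref{p:con}. At a jump time of $W$ we have $W(t)=m(t)>0$, so the rule in (ii) implies (\ref{e:R}). By Lemma~\ref{l:gain}(ii), the convergence given by Proposition~\ref{p:con} then holds in $SM_1$.
\end{proof}

\begin{thm}\label{t:upgrade}
Let $(X_i)$ be strictly stationary, let $a_n\to\infty$, and suppose $L_n\dto L$ in $WM_1$. Then $L_n\dto L$ in $SM_1$ if and only if (\ref{e:R}) holds. If (\ref{e:R}) fails, then $L$ is not attainable in $SM_1$.
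\end{thm}

\begin{proof}
Sufficiency is Lemma~\ref{l:gain}(ii). If (\ref{e:R}) fails, then $\PP(W(1)>0)>0$. Since the rule in Theorem~\ref{t:main}(ii) implies (\ref{e:R}), the process $L$ is not attainable in $SM_1$.
\end{proof}

\begin{rem}
Theorem~\ref{t:upgrade} fails for triangular arrays with stationary rows, so the use of self-similarity in (\ref{e:dense}) is essential. In row $n$ let $x_i=\sum_{j\ge0}2^{-j}\chi_{i+j}$, with i.i.d.\ Bernoulli$(1/n)$ variables $\chi_i$, and let $b_n=0$. Up to and including the first $i\geq 1$ with $\chi_i=1$ we have $V_n=2W_n+o_P(1)$, and afterwards $W_n=1+o_P(1)$. Hence $L_n\dto(2\Pi,\Pi\wedge1)$ in $SM_1$, where $\Pi$ is a standard Poisson process. This limit violates (\ref{e:R}).
\end{rem}

\section{Functional convergence of $V_n-cW_n$}\label{s:lin}

In this section Condition~\ref{c:K} is in force. Let
\[
\mathcal C=\{c\in\R:\ V_n-cW_n\text{ converges in distribution in }M_1\}.
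\]
By Lemma~\ref{l:gain}, $(-\infty,1]\subset\mathcal C$. We decide the remaining values through (\ref{e:crit2}). Using this oscillation to disprove $M_1$ convergence is the method of \cite{AvTa}, \cite{BaKr} and \cite{Kr}.

\subsection{Clusters}

Let $\mathcal E_n(u)=\{1\le i\le n:|x_i|>u\}$. Denote by $\Omega_n(u,h,\delta)$ the event that no $i,j\in\mathcal E_n(u)$ satisfy $h<j-i\le\delta n$.

\begin{lem}\label{l:sep}
Let $u>0$.
\begin{itemize}
\item[(i)] For a shift-invariant measurable set $B$ of sequences, $\PP(Y\in B)>0$ if and only if $\PP(Z\in B)>0$.
\item[(ii)] The variables $|\mathcal E_n(u)|$ are uniformly integrable.
\item[(iii)] $\liminf_n\PP(\Omega_n(u,h,\delta))\to1$ as $h\to\infty$ and $\delta\to0$.
\end{itemize}
\end{lem}

\begin{proof}
The time change formula (\cite{BaSe}, \cite{PlSo}) states that
\[
\E[f(Y)1_{\{|Y_{-j}|>1\}}]=\E[f((Y_{k+j})_k)1_{\{|Y_j|>1\}}]
\]
for bounded measurable $f$. Splitting according to the first index at which $|Y_k|>1$, we obtain
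\begin{align*}
\PP(Y\in B)&=\sum_{j\ge0}\PP\Big(Y\in B,\ |Y_{-j}|>1,\ \sup_{k<-j}|Y_k|\le1\Big)\\
&=\theta\,\E\big[1_B(Z)\,\#\{j:|Z_j|>1\}\big].
\end{align*}
This proves (i), and shows that $\E\,\#\{j:|Z_j|>1\}=1/\theta$. The points of $N$ of modulus above $u$ come from clusters distributed as $uZ$, which arrive at rate $\theta u^{-\alpha}$ (see \cite{BaTa}). Their mean number is therefore $u^{-\alpha}=\lim_n\E|\mathcal E_n(u)|$. Together with convergence in distribution, this gives (ii).

Let $K_n(h)$ count the elements of $\mathcal E_n(u)$ that have no predecessor in this set within distance $h$. Then
\[
\lim_{n\to\infty}\E K_n(h)=u^{-\alpha}\PP\Big(\max_{1\le k\le h}|Y_{-k}|\le1\Big),
\]
which tends to $\theta u^{-\alpha}$ as $h\to\infty$. By Condition~\ref{c:K}(a) and Fatou's lemma, $\liminf_n\E K_n(\delta n)\ge\theta u^{-\alpha}\exp(-\delta\theta u^{-\alpha})$. The difference $K_n(h)-K_n(\delta n)$ counts the gaps between consecutive elements of $\mathcal E_n(u)$ whose length lies in $(h,\delta n]$. So for large $h$, small $\delta$ and large $n$, with probability close to one there is no such gap and $|\mathcal E_n(u)|\le h$. In that case $\Omega_n(u,h^2,\delta)$ holds.
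\end{proof}

For a sequence $y=(y_k)$ put $y_k^*=\sup_{j<k}y_j^+$; finite sequences are padded with zeros. Let $\lambda\in(0,1)$. We call a nonnegative sequence \emph{$\lambda$--gradual} if $y_k^*\ge\lambda y_k$ for all $k$. We call it \emph{$\lambda$--geometric} if its positive terms, in their order of appearance, are $a,a/\lambda,\dots,a/\lambda^r$ for some $a>0$ and some integer $r\ge0$.

Let $c>1$ and $\lambda=1-1/c$. Suppose that the running maximum equals $w\ge0$ just before the observations $y$ arrive. Apart from the centering, the jump of $V_n-cW_n$ caused by $y_k$ is
\begin{equation}\label{e:g}
g_k(y,w)=y_k-c\big(y_k-(w\vee y_k^*)\big)^+=\min\big\{y_k,\ c\big((w\vee y_k^*)-\lambda y_k\big)\big\}.
\end{equation}

\subsection{The admissible coefficients}

\begin{thm}\label{t:lin}
Assume Condition~\ref{c:K}.
\begin{itemize}
\item[(i)] Let $c>1$ and $\lambda=1-1/c$. Then $c\in\mathcal C$ if and only if, almost surely on $\{Y_0>0\}$, the tail process is $\lambda$--gradual or $\lambda$--geometric.
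\item[(ii)] The set $\mathcal C$ is $\R$, or $(-\infty,c_0]$ with $c_0\ge1$, or $(-\infty,1]\cup\{c_0\}$ with $c_0>1$.
\item[(iii)] $L_n$ converges in distribution in $SM_1$ if and only if $\mathcal C=\R$, and this holds if and only if
\begin{equation}\label{e:single}
\PP(Y_0>0\text{ and }Y_k\ne0\text{ for some }k\ne0)=0.
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
Put $G_n=V_n-cW_n$. By Lemma~\ref{l:basic}, $c\in\mathcal C$ is equivalent to (\ref{e:crit2}).

\emph{Sufficiency in (i).} Fix $u\in(0,1)$ and put $x_i'=x_i1_{\{|x_i|>u\}}$. Let $G_n'$ be built like $G_n$ from the $x_i'$, without centering. Truncation lowers $W_n$ by at most $u$, so
\[
\omega_\delta(G_n)\le\omega_\delta(G_n')+cu+2\|V_n-V_n^{(u)}\|+(\delta n+1)|b_n^{(u)}|.
\]
By Condition~\ref{c:K}(c), it is enough to show for each $u$ that
\begin{equation}\label{e:goal}
\lim_{\delta\to0}\limsup_{n\to\infty}\PP(\omega_\delta(G_n')\ge2cu)=0.
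\end{equation}
For a finitely supported sequence $y$ let
\[
\Psi(y)=\sup_{w\ge0}\min\Big\{\sum_kg_k(y,w)^+,\ \sum_kg_k(y,w)^-\Big\}.
\]
On sequences of a fixed length, $\Psi$ is Lipschitz. We claim that $y_k=uY_k1_{\{|Y_k|>1\}}$ satisfies $\Psi(y)\le cu$ almost surely. There are three cases.

If $Y_0<0$, no $g_k$ is positive, and $\Psi(y)=0$. If $Y$ is $\lambda$--geometric, so is $y$; let $a$ be its first positive term. For $w\le a$ at most one $g_k$ is nonzero, and for $w>a$ none is negative. Again $\Psi(y)=0$. If $Y$ is $\lambda$--gradual, the first positive term of $y$ is at most $u/\lambda$, so the corresponding $g_k$ is at least $-cu$. Every later positive term satisfies $y_k^*=uY_k^*\ge\lambda y_k$, so its $g_k$ is nonnegative. The claim follows.

Suppose that $\Omega_n(u,h,\delta)$ holds and that $\mathcal E_n(u)\subset(h,n-h]$; the latter event has probability tending to one. Then all jumps of $G_n'$ in a time interval of length $\delta$ occur within $h$ steps of a single $i\in\mathcal E_n(u)$. Hence
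\[
\omega_\delta(G_n')\le\max_{i\in\mathcal E_n(u)}\Psi\big((x_{i+k}')_{|k|\le h}\big).
\]
Since $\PP(|Y_k|=1)=0$, the law of $(x'_{i+k})_{|k|\le h}$ given $|x_i|>u$ converges to that of $(y_k)_{|k|\le h}$. A union bound over $i$ and the claim give
\[
\limsup_{n\to\infty}\PP(\omega_\delta(G_n')\ge2cu)\le\limsup_{n\to\infty}\PP(\Omega_n(u,h,\delta)^c)+u^{-\alpha}\PP\Big(\sup_{|k|>h}|Y_k|>1\Big).
\]
Letting $\delta\to0$ and $h\to\infty$ proves (\ref{e:goal}).

\emph{Necessity in (i).} Assume (\ref{e:crit2}). We first show that
\begin{equation}\label{e:one}
\PP\big(g_j(Y,0)>0>g_k(Y,0)\text{ for some }j,k\big)=0.
\end{equation}
Otherwise there are $j,k$ and $\epsilon,\pi>0$ such that $y=Y$ satisfies
\begin{equation}\label{e:bad}
g_j(y,0)>2\epsilon,\qquad g_k(y,0)<-2\epsilon
\end{equation}
with probability greater than $\pi$. The same is then true of $y=(Y_l)_{|l|\le h}$ for all large $h$. Call $i\in\mathcal E_n(1)$ \emph{bad} if $y=(x_{i+l})_{|l|\le h}$ satisfies (\ref{e:bad}). The expected number of bad indices has lower limit at least $\pi$. By Lemma~\ref{l:sep}(ii), the probability that a bad index exists has lower limit at least some $\pi'>0$ that does not depend on $h$.

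Put $u=\min\{1,\epsilon/(2c)\}$. By Lemma~\ref{l:sep}(iii), we can fix $h$ and an integer $K\ge3$ such that, for large $n$ and with probability at least $\pi'/2$, the event $\Omega_n(u,h,2/K)$ holds and there is a bad index $i>h$. Let $r$ be the largest of the numbers $\floor{ln/K}$, $0\le l<K$, that lies below $i-h$. Then $i-r\le2n/K$, so all observations with indices in $(r,i-h)$ have modulus at most $u$.

Build the process $G_n$ from $(X_{r+l})_l$. It has the jumps $g_j(y,w)-b_n$ and $g_k(y,w)-b_n$ with some $w\le u$, at most $2h$ steps apart. Since (\ref{e:g}) is $c$--Lipschitz in $w$, the first jump is above $\epsilon$ and the second is below $-\epsilon$ for large $n$. There are $K$ possible values of $r$, so stationarity gives
\[
K\,\PP\big(\omega_{(2h+1)/n}(G_n)>\epsilon\big)\ge\pi'/2.
\]
This contradicts (\ref{e:crit2}) and proves (\ref{e:one}).

Say that a sequence has a \emph{gap} if it has positive values $p$ and $p'$ with $p<\lambda p'$, and no value in $(p,p')$. We show next that $Y$ a.s.\ has no gap. Otherwise, by Lemma~\ref{l:sep}(i), $Z$ has a gap with positive probability. Then there are constants $0<\epsilon<v<\lambda v'$ such that $N$ has a positive intensity of clusters with a point in $(\epsilon,v)$, no point in $[v,v']$, and a point above $v'$. By the Poisson structure of $N$, the following two independent events have positive probability:
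\begin{itemize}
\item the largest point of $N$ up to time $1/2$ lies in $((1+\lambda)v/2,\,v)$;
\item after time $1/2$ exactly one cluster reaches $[\epsilon,\infty)$, and it is of the kind just described.
\end{itemize}
Realize $N_n\to N$ almost surely. On these two events, for large $n$ we have $W_n(1/2)\in((1+\lambda)v/2,\,v)$, there is $j>n/2$ with $x_j\in(\epsilon,v)$, and the first $k$ with $x_k\ge v$ satisfies $x_k>v'$. Moreover $j-k=o(n)$. Recall that $c(1-\lambda)=1$. By (\ref{e:g}), the jump of $G_n$ at $j/n$ is at least $\min\{\epsilon,v/2\}-|b_n|$, and its jump at $k/n$ is at most $-c(\lambda v'-v)+|b_n|$. This again contradicts (\ref{e:crit2}).

Now let $Y_0>0$, and suppose that $Y$ is not $\lambda$--gradual. Then $Y_k^*<\lambda Y_k$ for some $k$, that is, $g_k(Y,0)<0$. By (\ref{e:one}), every positive term satisfies $Y_j^*\le\lambda Y_j$. In particular the positive terms increase. As there is no gap, $Y_j^*=\lambda Y_j$ for every positive term that has a positive predecessor. Hence $Y_k$ is the first positive term. Since $Y_j\to0$, the sequence $Y$ is $\lambda$--geometric.

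\emph{Proof of (ii).} Let $F$ be the event in (\ref{e:single}). A sequence with exactly one positive term is $\lambda$--geometric for every $\lambda$. So $\PP(F)=0$ implies $\mathcal C=\R$.

Let $\PP(F)>0$. Suppose first that, with positive probability, $F$ occurs and $Y$ has a first positive term. Such a sequence is never $\lambda$--gradual, and it is $\lambda$--geometric for at most one $\lambda$. So $\mathcal C$ contains at most one point above $1$. In the remaining case, $Y$ is a.s.\ on $F$ not geometric for any $\lambda$. Let $\lambda_0$ be the essential infimum on $F$ of $\inf\{Y_k^*/Y_k:Y_k>0\}$. The ratio is less than $1$ at the first index where $Y$ attains its maximum, so $\lambda_0<1$. By (i), $\mathcal C=(-\infty,1/(1-\lambda_0)]$.

\emph{Proof of (iii).} Linear maps are continuous in $SM_1$, so convergence of $L_n$ in $SM_1$ implies $\mathcal C=\R$. By the proof of (ii), this implies (\ref{e:single}). Under (\ref{e:single}), every positive cluster of $N$ is a single point. Condition~\ref{c:K}(b) then gives (\ref{e:R}), and Lemma~\ref{l:gain}(ii) applies.
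\end{proof}

\begin{rem}
For nonnegative sequences, (\ref{e:single}) is equivalent to $\theta=1$. So for such sequences the theorem of \cite{Kr} holds in the standard $M_1$ topology if and only if the extremal index is one. The maxima alone do not detect this: they may converge even in $J_1$ when $\theta<1$ (\cite{Kr15}, Remark 4.4).
\end{rem}

\section{Examples}\label{s:ex}

The first example shows that the three classes in Theorem~\ref{t:main} are different, already for stable L\'evy processes and rapidly mixing sequences. The second shows that every set listed in Theorem~\ref{t:lin}(ii) occurs.

\begin{ex}(Marked stable processes)
Let $V$ be a two-sided $\alpha$--stable L\'evy process, $\alpha\in(0,2)$, whose L\'evy measure charges $(0,\infty)$. Let $U$ be a random variable in $[0,1]$ with $\PP(U>0)>0$. Give each positive jump the mark $m(t)=U_t\,\Delta V(t)$, where the $U_t$ are i.i.d.\ copies of $U$, independent of $V$. Then $(V,m)$ is a marked self-similar process with $H=1/\alpha$, and $W$ is an extremal process. So $L=(V,W)$ is attainable in $WM_1$ for every law of $U$.

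The largest mark in $(0,1]$ produces a jump of $W$. Its factor $U_t$ has the law of $U$ reweighted by $U^\alpha$. By Theorem~\ref{t:upgrade}, $L$ is therefore attainable in $SM_1$ if and only if $U\in\{0,1\}$ a.s. Attainability in $J_1$ requires $W(1)$ to be the largest jump of $V$ in $(0,1]$, so it holds if and only if $U=1$ a.s. In particular, a nondegenerate Bernoulli variable $U$ gives a standard $M_1$ limit that is not attainable in $J_1$. This limit does not arise under Condition~\ref{c:K}: there, (\ref{e:R}) forces $W(1)$ to be the largest positive jump of $V$.

In this example the pairs $(\xi_j,\mu_j)$ in (\ref{e:X}) are i.i.d. The variables $X_k$, $k\le0$, depend only on the pairs with $j\le0$. Outside an event of probability at most $\sum_{i\ge n}\PP(\ell_0>i)$, the variables $X_k$, $k\ge n$, coincide with functions of the pairs with $j\ge1$. The strong mixing coefficient of $(X_k)$ at lag $n$ is thus at most twice this sum. By letting $\ell$ grow slowly enough, we can keep these coefficients below any prescribed positive sequence.
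\end{ex}

\begin{ex}(Moving maxima)
Let $(\zeta_i)$ be i.i.d.\ Fr\'echet variables with index $\alpha\in(0,1)$. Fix $c_0>1$ and put $\varphi=1-1/c_0$. The following table lists four sequences, the nonzero terms of their tail processes up to a random positive factor, and the sets $\mathcal C$ given by Theorem~\ref{t:lin}(i).
\[
\begin{array}{lll}
X_i & \text{tail process} & \mathcal C\\[0.3em]\hline\\[-0.8em]
\zeta_i & 1 & \R\\[0.2em]
\zeta_i\vee\zeta_{i-1} & 1,\ 1 & (-\infty,1]\\[0.2em]
(\varphi\zeta_i)\vee\zeta_{i-1} & \varphi,\ 1 & (-\infty,1]\cup\{c_0\}\\[0.2em]
\bigvee_{j\ge0}\varphi^j\zeta_{i+j}\qquad & \dots,\ \varphi^2,\ \varphi,\ 1\qquad & (-\infty,c_0]
\end{array}
\]
All four sequences are nonnegative and max-stable with Fr\'echet marginals, hence jointly regularly varying. The first three are $1$--dependent, so they satisfy the assumptions of \cite{Kr}.

For the fourth sequence, write $X_0=(\bigvee_{0\le j<k}\varphi^j\zeta_j)\vee\varphi^kX_k$, where the two terms are independent. This gives
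\[
\PP(X_0>x,\,X_k>x)\le\PP(X_0>x)^2+\PP(\varphi^kX_0>x).
\]
Hence the anticlustering condition of \cite{Kr} holds for every block length $r_n=o(n)$. On the event $\{\varphi^kX_k\le\zeta_0\}$, whose probability tends to one, $(X_i)_{i\le0}$ coincides with a function of $(\zeta_j)_{j<k}$. Since $(X_i)_{i\ge k}$ is a function of $(\zeta_j)_{j\ge k}$, the sequence is strongly mixing. This implies the mixing condition of \cite{Kr}.

The second row is the counterexample of \cite{Kr}, where it was shown that $2\notin\mathcal C$. In fact no $c>1$ is admissible there, so the bound in Lemma~\ref{l:gain}(i) is sharp. For the third row with $\varphi=1/2$, the process $V_n-2W_n$ converges in $M_1$, while $V_n-cW_n$ fails to converge for every other $c>1$.
\end{ex}

\end{document}
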